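\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The Effective Number of Colors and Bounds on\\ the Information Divergence for Stable Urns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The divergence between sampling with and without replacement is controlled by the number of colors in the urn, and a draw never increases this number. We ask what takes its place when the composition of the urn is random. For urns with a fixed number of balls and a stable generating polynomial we define an effective number of colors from two moments of the composition. We prove that a draw never increases it on average, and we find all cases of equality. As a consequence, bounds of Harremo\"es and Mat\'u\v{s} for hypergeometric distributions extend to all stable urns with unchanged constants.
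\end{abstract}

\section{Introduction}

Suppose that $n$ balls are drawn without replacement from an urn with $N\geq2$ balls of $C$ colors, where $k_c\geq1$ balls have color $c$. The vector $U_n$ of color counts is multivariate hypergeometric, and one usually compares it with the multinomial vector $V_n$ that has the same mean. Stam \cite{Stam} bounded the information divergence between them by a multiple of $C-1$, and Harremo\"es and Mat\'u\v{s} \cite{HM} gave the bounds
\begin{equation}
(C-1)\frac{n(n-1)}{4(N-1)^2}\leq D(U_n\Vert V_n)\leq(C-1)\sum_{j=1}^{n-1}\frac{n-j}{(N-j)^2}.\label{eq:HM}
\end{equation}
Bounds that depend on the numbers $k_c$ can be found in \cite{Matus,JGK}.

The upper bound in (\ref{eq:HM}) rests on two facts. The dependence between two draws is governed by the number of colors, and a draw cannot create new colors. In this paper we ask what is left of the second fact when the composition $k=(k_1,\dots,k_C)$ is random. This happens when the colors are read through a noisy channel, or when the balls are the points of a determinantal process. Then $C$ may be enormous although the draws are almost independent, and each draw changes what we know about all the remaining balls. Is there still a ``number of colors'' that measures the dependence and that sampling cannot increase?

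We answer the question for \emph{stable urns}. These are the urns with $\sum_ck_c=N$ whose generating polynomial
\[
f(s)=E\left[s_1^{k_1}\cdots s_C^{k_C}\right]
\]
has no zeros with all $s_c$ in the open upper half-plane. The class contains the ordinary urns, the urns with independently painted balls, and all homogeneous strongly Rayleigh measures, such as projection determinantal processes and uniform spanning trees \cite{BBL}. With $\lambda_x=E[k_x]$ we define the \emph{effective number of colors} as
\begin{equation}
\Phi=\sum_{x,y}\frac{\left(\lambda_x\delta_{x,y}-\mathrm{Cov}(k_x,k_y)\right)^2}{\lambda_x\lambda_y},\label{eq:Phi}
\end{equation}
where colors with $\lambda_x=0$ are always left out. An ordinary urn has $\Phi=C$, and an urn with independent and identically distributed colors has $\Phi=1$.

Our main result is that the effective number of colors of a stable urn is a supermartingale under sampling (Theorem \ref{thm:main}). Its mean is preserved by a draw only if the urn is, up to a random splitting of colors into shades, an ordinary urn with at least two balls of each color. We then show that (\ref{eq:HM}) holds for every stable urn with $C$ replaced by $\Phi$ (Theorem \ref{thm:div}). Thus two moments determine the divergence within a factor that tends to 2 as $n/N\to0$. For $n=N$ the factor is of order $\ln N$, and this cannot be avoided. The monotonicity and the upper bound both fail if stability is weakened to log-concavity.

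The closest earlier results concern independently painted balls. Tang and Polyanskiy \cite{TP} gave a bound that is linear in $n/N$ and in the number of different kinds of balls. Han and Niles-Weed \cite{HNW} obtained the order $n^2/N^2$ for the $\chi^2$-divergence, with a coefficient that is exponential in the $\chi^2$-capacity of the channel and requires overlapping color distributions. They observed that noise seems to act like a bound on the number of colors, and Theorem \ref{thm:div} makes this precise. Their bounds, and the improvements by Liang and Han \cite{LH}, do not grow with $N$, so they can be better than ours when $n$ is close to $N$. For log-concave $f$ and $k_c\in\{0,1\}$, the entropy inequality of Anari, Oveis Gharan and Vinzant \cite{AOV} amounts to $D(U_N\Vert V_N)\leq\ln(N^N/N!)$, a bound that does not see how weak the dependence is.

The reduction to two draws is taken from \cite{HM}. The idea of following a covariance matrix and the trace of its square under gradual conditioning is familiar from stochastic localization \cite{LV,CE}, where it gives bounds on the rate of growth. To our knowledge the exact monotonicity proved here is new, even for independently painted balls.

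\section{The effective number of colors}

Let $X^n=(X_1,\dots,X_n)$ be the sequence of colors drawn. It is exchangeable with marginal $p_x=\lambda_x/N$, and $V_n$ counts $n$ independent draws from $p$. Subscripts on $f$ denote partial derivatives at $\mathbf1=(1,\dots,1)$, so that $f_x=\lambda_x$ and
\[
\Pr\left(X^n=(x_1,\dots,x_n)\right)=\frac{f_{x_1\dots x_n}}{N(N-1)\cdots(N-n+1)}.
\]
Given $X_1=z$, the remaining urn has generating polynomial $\partial_zf/\lambda_z$. A non-zero partial derivative of a stable polynomial is stable \cite{Wagner}, so a stable urn stays stable during sampling. We put
\[
a(x,y)=1-\frac{f_{xy}}{\lambda_x\lambda_y},\qquad g(x,y,z)=\frac{f_{xyz}}{\lambda_x\lambda_y\lambda_z}.
\]
Then $\lambda_x\lambda_y\,a(x,y)=\lambda_x\delta_{x,y}-\mathrm{Cov}(k_x,k_y)$, and
\begin{equation}
\Phi=\sum_{x,y}\lambda_x\lambda_y\,a(x,y)^2.\label{eq:Phia}
\end{equation}

The next lemma collects known consequences of stability. Part (c) is the concavity of a hyperbolic polynomial divided by its derivative \cite{BGLS}. We include the short proofs.

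\begin{lemma}\label{lem:stable}
A stable urn has the following properties.
\begin{enumerate}
\item[(a)] $0\leq a\leq1$, and $\sum_y\lambda_y\,a(x,y)=1$ for every $x$.
\item[(b)] The kernel $a(x,y)-1/N$ is positive semidefinite.
\item[(c)] For each $z$ the following kernel in $x$ and $y$ is positive semidefinite:
\[
R=g(x,y,z)-1+a(x,y)+a(x,z)+a(y,z)-2a(x,z)a(y,z).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let all $s_c$ lie in the upper half-plane. Then $\partial_xf/f$ is a sum of terms $1/(s_x-r)$ with $\mathrm{Im}\,r\leq0$, so
\begin{equation}
\mathrm{Im}\left(\partial_xf/f\right)\leq0.\label{eq:Pick}
\end{equation}
By continuity this also holds at the point obtained from $\mathbf1$ by adding a small positive multiple of $\mathrm i$ to $s_y$. Hence $\partial_y(\partial_xf/f)\leq0$ at $\mathbf1$, which says that $a(x,y)\geq0$. The rest of (a) follows from $f_{xy}\geq0$ and Euler's identity $\sum_yf_{xy}=(N-1)\lambda_x$.

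Let $u$ be a real vector. The polynomial $t\mapsto f(t\mathbf1+u)$ is monic with only real zeros, so $f(\mathbf1+tu)=\prod_{i=1}^N(1+t\mu_i)$ with real $\mu_i$. The first two derivatives of the logarithm at $t=0$ give
\begin{equation}
\sum_i\mu_i=\sum_x\lambda_xu_x,\qquad\sum_i\mu_i^2=\sum_{x,y}\lambda_xu_x\lambda_yu_y\,a(x,y).\label{eq:mu}
\end{equation}
Now (b) is the Cauchy--Schwarz inequality.

The function $\psi=\lambda_zf/\partial_zf$ is homogeneous of degree one. By (\ref{eq:Pick}) the real rational function $t\mapsto\psi(t\mathbf1+u)$ has non-negative imaginary part in the upper half-plane. Such a function has the form $At+B-\sum_ic_i/(t-r_i)$ with $c_i\geq0$ and real $r_i$. Therefore
\[
\psi(\mathbf1+tu)=A+Bt-t^2\sum_i\frac{c_i}{1-r_it},
\]
and the Hessian of $\psi$ at $\mathbf1$ is negative semidefinite. By the quotient rule its entries are $-\lambda_x\lambda_yR$, which proves (c).
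\end{proof}

By (a) we have $a(x,y)\leq1$ and $\lambda_xa(x,y)\leq1$, so $\Phi\leq\min\{N,C\}$. We now show that $\Phi$ governs two draws in the same way as $C$ does for an ordinary urn.

\begin{lemma}\label{lem:pair}
For a stable urn with $N\geq2$, the $\chi^2$-divergence of the distribution of $(X_1,X_2)$ from $p\times p$ equals $(\Phi-1)/(N-1)^2$, and the mutual information satisfies
\[
\frac{\Phi-1}{2(N-1)^2}\leq I(X_1,X_2)\leq\frac{\Phi-1}{(N-1)^2}.
\]
\end{lemma}

\begin{proof}
The density $G$ of $(X_1,X_2)$ with respect to $p\times p$ is given by
\begin{equation}
1-G(x,y)=\frac{Na(x,y)-1}{N-1}.\label{eq:G}
\end{equation}
Lemma \ref{lem:stable}(a) gives $\sum p_xp_y(Na-1)^2=\Phi-1$, which is the first claim. We have $I(X_1,X_2)=\sum p_xp_y\,\phi(G)$ with $\phi(v)=v\ln v-v+1$, and as in \cite{HM} we use
\[
\tfrac12(1-v)^2+\tfrac16(1-v)^3\leq\phi(v)\leq(1-v)^2.
\]
The left inequality holds because $\phi^{(4)}>0$, and the right one because $\ln v\leq v-1$. The kernel $1-G$ is positive semidefinite by Lemma \ref{lem:stable}(b), and so is its entrywise cube by the Schur product theorem. Hence the cubic term has non-negative mean.
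\end{proof}

\section{Monotonicity under sampling}

We will write the decrease of $\Phi$ as a sum of two terms. One is an inner product of positive semidefinite kernels. The other becomes pointwise non-negative after symmetrization over three colors, by the following inequality, which is proved in Appendix \ref{app}. A bar denotes the complement, $\bar\alpha=1-\alpha$.

\begin{lemma}\label{lem:alg}
Let $\alpha,\beta,\gamma\in[0,1)$ and $g\leq\min\{\bar\alpha\bar\beta,\bar\beta\bar\gamma,\bar\gamma\bar\alpha\}$. Put
\[
b=1-\frac{g}{\bar\alpha\bar\beta},\qquad R=\gamma-\alpha\beta-\bar\alpha\bar\beta b,
\]
\[
F=\gamma^2-\bar\alpha\bar\beta b^2+\gamma\left(\bar\gamma(1-\alpha-\beta)-g\right)-R\,(b+\alpha\beta+\alpha\beta b).
\]
Let $W$ be the sum of $F$ over the three cyclic permutations of $(\alpha,\beta,\gamma)$, with $g$ fixed. Then $W\geq0$, and $W=0$ implies $\alpha\beta=\beta\gamma=\gamma\alpha$. If $\alpha=\beta=\gamma$, then $W=3\alpha^2(\alpha-\bar\alpha b)^2$.
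\end{lemma}

\begin{theorem}\label{thm:main}
Consider a stable urn with $N\geq2$, and let $\Phi_z$ be the effective number of colors of the remaining urn given $X_1=z$. Then
\begin{equation}
\sum_zp_z\Phi_z\leq\Phi.\label{eq:main}
\end{equation}
Equality holds if and only if $f=\prod_B\ell_B^{\,m_B}$, where the $\ell_B$ are linear forms in disjoint sets of variables and all $m_B\geq2$.
\end{theorem}

\begin{proof}
First assume that $a<1$ everywhere. For a triple of colors, not necessarily distinct, write
\[
\alpha=a(x,z),\quad\beta=a(y,z),\quad\gamma=a(x,y),\quad g=g(x,y,z),
\]
and let $\langle\cdot\rangle$ denote summation over all triples with weights $\lambda_x\lambda_y\lambda_z$. Define $b$, $R$, $F$ and $W$ as in Lemma \ref{lem:alg}. Then $R$ is the kernel of Lemma \ref{lem:stable}(c). Given $X_1=z$, the mean count of color $x$ in the remaining urn is $\lambda_x\bar\alpha$, and the kernel $a$ of that urn is $b$. By (\ref{eq:Phia}),
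\[
N\Big(\Phi-\sum_zp_z\Phi_z\Big)=\left\langle\gamma^2-\bar\alpha\bar\beta b^2\right\rangle.
\]
Euler's identity and Lemma \ref{lem:stable}(a) give
\[
\sum_z\lambda_zg=(N-2)\bar\gamma=\sum_z\lambda_z\bar\gamma(1-\alpha-\beta),
\]
so $\langle\gamma(\bar\gamma(1-\alpha-\beta)-g)\rangle=0$. A cyclic permutation of the three colors permutes $\alpha,\beta,\gamma$ cyclically and fixes $g$, so $\langle F\rangle=\langle W\rangle/3$. Therefore
\begin{equation}
N\Big(\Phi-\sum_zp_z\Phi_z\Big)=\left\langle R\,(b+\alpha\beta+\alpha\beta b)\right\rangle+\tfrac13\langle W\rangle.\label{eq:identity}
\end{equation}

Fix $z$ and regard the factors in the first term as kernels in $x$ and $y$. The kernel $b$ is positive semidefinite by Lemma \ref{lem:stable}(b) for the remaining urn. So are $R$ and the rank one kernel $\alpha\beta$. By the Schur product theorem the first term of (\ref{eq:identity}) is non-negative. Lemma \ref{lem:stable}(a) for the remaining urn gives $b\geq0$, that is, $g\leq\bar\alpha\bar\beta$. The same holds for the permuted triples, so $W\geq0$ by Lemma \ref{lem:alg}. This proves (\ref{eq:main}) when $a<1$.

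In the general case we repaint each ball independently, with probability $\epsilon$, in a uniformly chosen color. This replaces $s_c$ by $(1-\epsilon)s_c+\epsilon C^{-1}\sum_xs_x$, so the new urn is stable, and it has $a<1$. The terms of (\ref{eq:Phia}) depend continuously on the stable urn, also where a mean vanishes, because $0\leq a\leq1$. Hence (\ref{eq:main}) follows by letting $\epsilon\to0$.

Now assume that equality holds. If $a(x,x)=1$ for some $x$, then for the repainted urn the triple $(x,x,x)$ contributes $\lambda_x^3\alpha^2(\alpha-\bar\alpha b)^2$ to $\langle W\rangle/3$. This has a positive limit as $\epsilon\to0$, which is a contradiction. So $a<1$ on the diagonal, and hence everywhere, since $a$ is positive semidefinite. By (\ref{eq:identity}) we get $W=0$ for all triples. Lemma \ref{lem:alg} then shows that if two of $\alpha,\beta,\gamma$ are positive, all three are equal.

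Since $a(x,x)\geq1/N$, it follows that $a(x,y)>0$ is an equivalence relation and that $a$ is constant on each class $B$. By Lemma \ref{lem:stable}(a) the constant is $1/m_B$ with $m_B=\sum_{x\in B}\lambda_x$, so $m_B>1$. The variance of $\sum_{x\in B}k_x$ is $m_B-m_B^2/m_B=0$. Thus $m_B$ is an integer, and $f$ is homogeneous of degree $m_B$ in the variables of $B$. For a positive vector $s$ put
\[
\ell_B=\frac1{m_B}\sum_{x\in B}\lambda_xs_x,\qquad u_x=\frac{s_x}{\ell_B}-1\quad(x\in B).
\]
Then $f(s)=f(\mathbf1+u)\prod_B\ell_B^{\,m_B}$. Since $\sum_{x\in B}\lambda_xu_x=0$ for each class, (\ref{eq:mu}) gives $\sum\mu_i^2=0$, and so $f(\mathbf1+u)=1$.

Conversely, if $f$ is a product of positive powers of linear forms in disjoint sets of variables, then $\Phi$ is the number of these forms. If all $m_B\geq2$, a draw does not change that number.
\end{proof}

\begin{remark}
Let $v_1,\dots,v_C\in\mathbb C^N$ satisfy $\sum_cv_cv_c^*=\mathrm{Id}$. The determinantal urn $f=\det(\sum_cs_cv_cv_c^*)$ has
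\[
\Phi=\sum_{x,y}\frac{|v_x^*v_y|^4}{\Vert v_x\Vert^2\Vert v_y\Vert^2}.
\]
Theorem \ref{thm:main} says that this frame potential does not increase on average when all vectors are projected onto $v_z^\perp$, where $z$ is chosen with probability $\Vert v_z\Vert^2/N$.
\end{remark}

\section{Bounds for a multinomial approximation}

For $0\leq j<N$ let $\Phi^{(j)}$ be the effective number of colors of the remaining urn given $X^j$. By Theorem \ref{thm:main} this sequence is a supermartingale. Put $I_j=I(X_j,X_{j+1}\mid X^{j-1})$. By exchangeability $D(U_n\Vert V_n)=nH(X_1)-H(X^n)$, and the second differences of this sequence are the numbers $I_j$. This gives the expansion of Harremo\"es and Mat\'u\v{s} \cite[Lemma 4.1]{HM},
\begin{equation}
D(U_n\Vert V_n)=\sum_{j=1}^{n-1}(n-j)I_j.\label{eq:chain}
\end{equation}

\begin{lemma}\label{lem:cond}
For a stable urn and $1\leq j<N$ we have
\[
\frac{\Phi-1}{2(N-1)^2}\leq I_j\leq\frac{E[\Phi^{(j-1)}]-1}{(N-j)^2}\leq\frac{\Phi-1}{(N-j)^2}.
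\]
\end{lemma}

\begin{proof}
For the upper bounds we apply Lemma \ref{lem:pair} to the $N-j+1$ balls that remain after $j-1$ draws, and then Theorem \ref{thm:main}.

For the lower bound let $P$ be the distribution of $(X_j,X_{j+1})$ given $X^{j-1}$, with both marginals equal to $\pi$, and let $G$ be the density (\ref{eq:G}) of the original urn. Jensen's inequality gives
\[
D(P\Vert\pi\times\pi)\geq\sum_{x,y}P(x,y)\ln G(x,y)-\ln\sum_{x,y}\pi_x\pi_yG(x,y).
\]
The last sum is at most 1 because $1-G$ is positive semidefinite. The average of $P$ is the distribution of $(X_1,X_2)$, so $I_j\geq I_1$, and Lemma \ref{lem:pair} applies.
\end{proof}

\begin{remark}
For ordinary urns the lower bound is stated in \cite[Lemma 4.2]{HM} with $N-j$ in place of $N-1$. That form needs a correction when colors can run out: an urn with one white ball and $N-1$ black balls has $I_{N-1}=(2/N)\ln2$. By Lemma \ref{lem:pair} it holds with $E[\Phi^{(j-1)}]$ in place of $C$.
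\end{remark}

\begin{theorem}\label{thm:div}
For a stable urn and $2\leq n\leq N$ we have
\begin{equation}
(\Phi-1)\frac{n(n-1)}{4(N-1)^2}\leq D(U_n\Vert V_n)\leq(\Phi-1)\sum_{j=1}^{n-1}\frac{n-j}{(N-j)^2}.\label{eq:div}
\end{equation}
If the urn is emptied, then
\begin{equation}
\frac{\Phi-1}{4}\leq D(U_N\Vert V_N)\leq(\Phi-1)\left(1+\ln\frac{N-1}{\max\{\Phi-1,1\}}\right).\label{eq:full}
\end{equation}
\end{theorem}

\begin{proof}
Inserting Lemma \ref{lem:cond} in (\ref{eq:chain}) gives (\ref{eq:div}) and the lower bound in (\ref{eq:full}). Put $d=\Phi-1\leq N-1$. Since also $\Phi^{(j-1)}\leq N-j+1$, we get
\[
D(U_N\Vert V_N)\leq\sum_{m=1}^{N-1}\min\{d/m,1\}.
\]
For $d\leq1$ the sum is at most $d(1+\ln(N-1))$. For $d\geq1$ it is at most
\[
\int_0^{N-1}\min\{d/v,1\}\,\mathrm dv=d+d\ln\frac{N-1}{d}.\qedhere
\]
\end{proof}

Suppose that ball $i$ gets its color from a distribution $P_i$, independently of the other balls. Then $f$ is a product of linear forms, and $\lambda_x\lambda_ya(x,y)=\sum_iP_i(x)P_i(y)$. Hence $\Phi=\mathrm{tr}\,M^2$, where
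\[
M_{ij}=\sum_c\frac{P_i(c)P_j(c)}{\lambda_c}
\]
is the overlap matrix of \cite{HNW}. It is positive semidefinite and doubly stochastic, so
\[
\Phi-1\leq\mathrm{tr}\,M-1=\frac1N\sum_{i=1}^N\chi^2(P_i,p).
\]
If the $P_i$ are rows of a channel, the right side is at most the $\chi^2$-capacity of that channel. The upper bound in (\ref{eq:HM}) therefore holds for a noisy urn with this capacity in place of $C-1$, which is its value for the noiseless channel.

\section{Bounds for a Poisson approximation}

We now allow the number of balls to be random. Let $k$ be a bounded random vector of counts with a stable generating polynomial and mean vector $\lambda$, and define $\Phi$ by (\ref{eq:Phi}). Let $T_tk$ be the counts obtained by keeping each ball independently with probability $t$, and let $Po(t\lambda)$ be the product of Poisson distributions with means $t\lambda_x$.

\begin{theorem}
For such a vector $k$ and $0<t<1$ we have
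\[
\Phi\,\frac{t^2}{4}\leq D\left(T_tk\Vert Po(t\lambda)\right)\leq\Phi\,\bigl(-t-\ln(1-t)\bigr).
\]
\end{theorem}

\begin{proof}
Fill the urn up to $N$ balls with a new color 0. The homogenization of a stable polynomial with non-negative coefficients is stable \cite[Theorem 4.5]{BBL}, so we get a stable urn. Its covariances do not depend on $N$, while $\lambda_0\to\infty$ as $N\to\infty$. By (\ref{eq:Phi}) its effective number of colors tends to $\Phi+1$.

Let $n/N\to t$. The counts of the original colors in $U_n$ take values in a fixed finite set and converge in distribution to $T_tk$. The corresponding point probabilities of $V_n$ converge to those of $Po(t\lambda)$. Hence $D(U_n\Vert V_n)\to D(T_tk\Vert Po(t\lambda))$. The sum in (\ref{eq:div}) tends to
\[
\int_0^t\frac{t-v}{(1-v)^2}\,\mathrm dv=-t-\ln(1-t).\qedhere
\]
\end{proof}

For one color $\Phi=(1-\mathrm{Var}(k)/\lambda)^2$. In that case the lower bound is due to Harremo\"es, Johnson and Kontoyiannis \cite{HJK}, and the order of the divergence was determined by Bobkov, Chistyakov and G\"otze \cite{BCG}.

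\section{Asymptotic results}

Neither bound in (\ref{eq:div}) can be improved by a constant factor. Take an ordinary urn with two colors, let $n=2$ and let $N\to\infty$. With one white ball $N^2D(U_2\Vert V_2)\to1$, as computed in \cite{HM}. With $N/2$ white balls we have $G-1=\pm1/(N-1)$, so $N^2D(U_2\Vert V_2)\to1/2$.

If $1-n/N\to r>0$, the sum in (\ref{eq:div}) tends to $r-1-\ln r$. For ordinary urns with fixed $C$ and proportions bounded away from zero, the divergence tends to $(C-1)(r-1-\ln r)/2$ by \cite[Theorem 5.1]{HM}. Thus, in the limit, no stable urn with $\Phi\leq C$ has more than twice the divergence of such an ordinary urn.

The logarithmic gap in (\ref{eq:full}) cannot be closed by bounds that depend only on $\Phi$ and $N$. Let $N$ be a multiple of 10. The ordinary urn with $N/2$ balls of each of two colors has $\Phi=2$ and $D(U_N\Vert V_N)\sim\frac12\ln N$. Now take $N/5$ balls of each of five colors, and repaint each ball in a uniformly chosen color with probability $1-2^{-1/2}$. The non-zero eigenvalues of $M$ are $\nu_1=1$ and four copies of $1/2$, so again $\Phi=2$. For independently painted balls Han and Niles-Weed \cite{HNW} proved that
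\[
1+\chi^2(U_N,V_N)\leq\prod_{i\geq2}\frac1{1-\nu_i}.
\]
Since $D\leq\ln(1+\chi^2)$, this urn has $D(U_N\Vert V_N)\leq4\ln2$ for all $N$.

Finally, stability cannot be replaced by log-concavity and negative correlation. Let the colors be the non-zero vectors of $\mathbb F_2^N$, and let the urn contain a uniformly chosen basis. The generating polynomial is log-concave on the positive orthant \cite{AOV}. The first two draws form a uniformly distributed pair of distinct colors, so (a) and (b) of Lemma \ref{lem:stable} hold by (\ref{eq:G}). The $\chi^2$-formula of Lemma \ref{lem:pair} uses only homogeneity. Applied before and after a draw it gives
\[
\Phi=1+\frac{(N-1)^2}{2^N-2},\qquad\Phi_z=1+\frac{(N-2)^2}{2^{N-1}-2}.
\]
Hence (\ref{eq:main}) fails for every $N\geq4$. Moreover
\[
D(U_N\Vert V_N)=\sum_{j=0}^{N-1}\ln\frac{2^N-1}{2^N-2^j}\geq\ln\frac32,
\]
whereas the upper bounds of Theorem \ref{thm:div} tend to zero exponentially fast.

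\appendix

\section{Proof of Lemma \ref{lem:alg}}\label{app}

Put $\Pi=\bar\alpha\bar\beta\bar\gamma$ and $\tau=\alpha\beta\gamma$, and define $\theta$ by $g=\Pi(1+\theta)$. These three quantities are symmetric in $\alpha,\beta,\gamma$. We also put
\[
w_1=\bar\alpha\beta\gamma,\qquad w_2=\alpha\bar\beta\gamma,\qquad w_3=\alpha\beta\bar\gamma,
\]
\[
\rho=w_1+w_2-w_3=\gamma-\alpha\beta-\gamma\bar\alpha\bar\beta.
\]
Then $b=\gamma-\bar\gamma\theta$ and $R=\rho+\Pi\theta$. We have
\begin{align*}
\gamma^2-\bar\alpha\bar\beta b^2-Rb&=\gamma^2-(\gamma-\alpha\beta)b=\tau+(\gamma-\alpha\beta)\bar\gamma\theta,\\
\gamma\left(\bar\gamma(1-\alpha-\beta)-g\right)&=-\tau\bar\gamma-\gamma\Pi\theta.
\end{align*}
Therefore
\[
F=\tau\gamma+\bar\gamma\rho\theta-\alpha\beta(1+\gamma-\bar\gamma\theta)(\rho+\Pi\theta).
\]
Let
\[
S=w_1+w_2+w_3,\qquad T=w_1w_2+w_2w_3+w_3w_1,\qquad Y=4T-S^2.
\]
The cyclic sums of $\rho$ and $w_3\rho$ are $S$ and $Y$. We evaluate the three coefficients of $F$ as a polynomial in $\theta$ one at a time.

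The coefficient of $\theta^2$ is $\Pi w_3$, with cyclic sum $\Pi S$.

The coefficient of $\theta$ is $w_3\rho+\bar\gamma\rho-w_3(1+\gamma)\bar\alpha\bar\beta$. Here $\bar\gamma\rho$ has the same cyclic sum as $w_3(\bar\alpha+\bar\beta-\bar\gamma)$, and
\[
\bar\alpha+\bar\beta-\bar\gamma-(1+\gamma)\bar\alpha\bar\beta=\rho.
\]
So the cyclic sum of this coefficient is $2Y$.

The constant term is
\[
\tau\gamma-\alpha\beta(1+\gamma)\rho=(w_1+\tau)(w_2+\tau)-(w_3+2\tau)\rho,
\]
with cyclic sum $T+3\tau^2-Y$. Altogether
\begin{equation}
W=\Pi S\theta^2+2Y\theta+3\tau^2+(T-Y),\qquad T-Y=\frac12\sum_{i<j}(w_i-w_j)^2.\label{eq:W}
\end{equation}

Assume that $Y\geq0$. Schur's inequality $S^3+9w_1w_2w_3\geq4ST$ gives $SY\leq9w_1w_2w_3=9\tau^2\Pi$. Since $T\leq S^2/3$ we also have $Y\leq S^2/3$, and so $Y^2\leq3\tau^2\Pi S$. Hence the first three terms of $W$ have a non-negative sum, and $W\geq T-Y\geq0$. If $W=0$, then $w_1=w_2=w_3$, which means that $\beta\gamma=\gamma\alpha=\alpha\beta$.

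Assume that $Y<0$. Then $W\geq|Y|(1-2\theta)+3\tau^2$, which is positive for $\theta\leq0$. Let $\theta>0$. By symmetry we may assume that $w_3$ is the largest of the $w_i$, and then
\[
|Y|=(w_3-w_1-w_2)^2-4w_1w_2\leq w_3^2.
\]
The hypothesis $g\leq\bar\alpha\bar\beta$ says that $\bar\gamma\theta\leq\gamma$, so $w_3\theta\leq\tau$. Therefore $\tau^2\geq|Y|\theta^2$ and
\[
W\geq|Y|\left(1-2\theta+3\theta^2\right)>0.
\]

If $\alpha=\beta=\gamma$, then (\ref{eq:W}) reads $W=3\alpha^2(\bar\alpha^2\theta+\alpha^2)^2$, and $\bar\alpha\theta=\alpha-b$ gives the stated value. \qed

\begin{thebibliography}{99}

\bibitem{Stam}
Stam, A.~J., Distance between sampling with and without replacement, Statistica Neerlandica {\bf 32} (1978) 81--91.

\bibitem{HM}
Harremo\"es, P. and Mat\'u\v{s}, F., Bounds on the information divergence for hypergeometric distributions, Kybernetika {\bf 56} (2020) 1111--1132. Statement numbers refer to the February 2020 preprint arXiv:2002.03002.

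\bibitem{Matus}
Mat\'u\v{s}, F., Urns and entropies revisited, in {\em 2017 IEEE International Symposium on Information Theory}, pages 1451--1454, 2017.

\bibitem{JGK}
Johnson, O., Gavalakis, L., and Kontoyiannis, I., Relative entropy bounds for sampling with and without replacement, arXiv:2404.06632, 2024.

\bibitem{BBL}
Borcea, J., Br\"and\'en, P., and Liggett, T.~M., Negative dependence and the geometry of polynomials, J. Amer. Math. Soc. {\bf 22} (2009) 521--567.

\bibitem{TP}
Tang, J. and Polyanskiy, Y., Capacity of noisy permutation channels, IEEE Trans. Inform. Theory {\bf 69} (2023) 4145--4162.

\bibitem{HNW}
Han, Y. and Niles-Weed, J., Approximate independence of permutation mixtures, arXiv:2408.09341, 2024.

\bibitem{LH}
Liang, Y. and Han, Y., Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions, arXiv:2509.12584, 2025.

\bibitem{AOV}
Anari, N., Oveis Gharan, S., and Vinzant, C., Log-concave polynomials, I: Entropy and a deterministic approximation algorithm for counting bases of matroids, Duke Math. J. {\bf 170} (2021) 3459--3504.

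\bibitem{LV}
Lee, Y.~T. and Vempala, S.~S., Eldan's stochastic localization and the KLS hyperplane conjecture: An improved lower bound for expansion, in {\em 58th IEEE Symposium on Foundations of Computer Science}, 2017.

\bibitem{CE}
Chen, Y. and Eldan, R., Localization schemes: A framework for proving mixing bounds for Markov chains, in {\em 63rd IEEE Symposium on Foundations of Computer Science}, 2022.

\bibitem{Wagner}
Wagner, D.~G., Multivariate stable polynomials: Theory and applications, Bull. Amer. Math. Soc. {\bf 48} (2011) 53--84.

\bibitem{BGLS}
Bauschke, H.~H., G\"uler, O., Lewis, A.~S., and Sendov, H.~S., Hyperbolic polynomials and convex analysis, Canad. J. Math. {\bf 53} (2001) 470--488.

\bibitem{HJK}
Harremo\"es, P., Johnson, O., and Kontoyiannis, I., Thinning and information projections, arXiv:1601.04255, 2016.

\bibitem{BCG}
Bobkov, S.~G., Chistyakov, G.~P., and G\"otze, F., Non-uniform bounds in the Poisson approximation with applications to informational distances. II, arXiv:1906.09156, 2019.

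\end{thebibliography}

\end{document}
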